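# The complexity of global and local equilibrium points of Nash–Cournot models with concave costs and a fixed number of markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Nash–Cournot models with linear prices, box strategy sets and concave costs, in which the firms sell in a fixed number of markets. We determine the complexity of computing an equilibrium point in terms of the curvature $\kappa$ of the costs relative to the slope of the price. The problem is polynomial for $\kappa\le1$, CLS-complete for $1<\kappa\le2$, and PLS-complete for $\kappa>2$. Thirteen markets suffice for the second statement and three for the third. Thus the problem becomes hard as soon as the potential of the model can fail to be convex, even while every firm's profit is still strictly concave. The lower bounds also hold for local equilibrium points, and they use only firms described by a bounded number of parameters.

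## 1 Introduction

In the Nash–Cournot model with $N$ firms and $d$ markets, firm $i$ chooses its sales $x_i$ in a box $D_i\subset\mathbb R^d_+$ and earns
$$f_i(x)=\langle\alpha-\beta Q,x_i\rangle-h_i(x_i),\qquad Q=\sum_{j=1}^Nx_j,$$
where $\alpha\in\mathbb R^d_+$ and $\beta>0$. We assume that each cost $h_i$ is increasing and concave.

A point $x\in D=D_1\times\dots\times D_N$ is a *global equilibrium point* if every $x_i$ maximizes the profit of firm $i$, given the other sales. It is a *local equilibrium point* if every $x_i$ is a local maximizer. We say that the costs have *curvature at most $\kappa$* if
$$h_i(x_i)+\tfrac12\kappa\beta|x_i|^2\quad\text{is convex for every }i.$$

For one market, Muu, Nguyen and Quy [15] gave an algorithm for piecewise linear concave costs. Muu and Quy [16] proposed branching algorithms for global and local equilibrium points with general concave costs. They singled out the condition $h_i''\ge-2\beta$, that is, $\kappa=2$, and asked for a differentiable gap function to which descent methods could be applied efficiently. Bigi and Passacantando [3] studied concave quadratic costs. These papers do not determine the complexity of the problem.

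With linear prices and convex costs, multimarket models can be solved in polynomial time [1, 10]. Hajiaghayi and Mahdavi [9] recently proved PPAD-hardness for convex costs and nonlinear prices, using an unbounded number of markets. The hardness results for congestion games [2], cut problems [19] and quadratic programs [5] likewise use unboundedly many interactions. The two-dimensional result of [4] puts an entire circuit into one objective function. In our setting the firms interact only through $d$ totals, and each best response is easy to compute.

Let $\mathrm{NC}(d,\kappa)$ be the problem of finding an $\epsilon$-equilibrium point, with $\epsilon$ written in binary, when there are $d$ markets and the costs have curvature at most $\kappa$. Section 2 gives the precise formulation. Recall that PLS is the class of local search problems [12], PPAD is the class of Brouwer fixed point problems [17], and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [4].

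**Theorem 1.** *Fix $d$ and a rational $\kappa\ge0$.*

*(i) If $\kappa\le1$, then $\mathrm{NC}(d,\kappa)$ is solvable in polynomial time.*

*(ii) If $1<\kappa\le2$, it belongs to CLS, and it is CLS-complete for $d\ge13$.*

*(iii) If $\kappa>2$, or if no curvature bound is imposed, it belongs to PLS, and it is PLS-complete for $d\ge3$.*

*The lower bounds hold with a bounded number of parameters per firm. They remain true if one asks only for a point within distance $\epsilon$ of a local equilibrium point.*

The upper bounds are routine. Our contribution is the lower bounds, chiefly (ii). We borrow the use of geometrically decreasing gate weights and of two alternating copies of a circuit from Krentel [13] and Schäffer and Yannakakis [19]. We borrow the embedding of paths as narrow valleys from Hubáček and Yogev [11]. The new ingredients are a way to evaluate a whole circuit in one market without creating false stationary points, and a market that switches such a circuit on and off.

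The paper is organized as follows. Section 2 defines the gap function and proves the upper bounds. Section 3 develops the common tools. Sections 4 and 5 prove the two lower bounds.

## 2 A Gap Function and the Upper Bounds

Write $x[y_i]$ for $x$ with $x_i$ replaced by $y_i$. As in [16], we use the gap function
$$g(x)=\sum_{i=1}^N\Big(\max_{y_i\in D_i}f_i(x[y_i])-f_i(x)\Big),$$
and call $x$ an *$\epsilon$-equilibrium point* if $g(x)\le\epsilon$.

A cost is given by a finite list of families of technologies:
$$h_i(x_i)=\min_r\ \min_{z\in Z_{ir}}\{F_{ir}(z)+\langle m_{ir}(z),x_i\rangle\}.\tag{1}$$
The fixed cost $F_{ir}$ and the marginal costs $m_{ir}$ are polynomials. Each $Z_{ir}$ is a subset of a given box defined by non-strict polynomial inequalities. All data are rational, and the dimensions of the $Z_{ir}$ and all degrees are at most 30. This format includes piecewise linear concave costs and concave quadratic costs.

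Since the dimensions are fixed, costs and best responses can be computed to $b$ bits in time polynomial in $b$ and the input length [18].

**Proposition 2.** *The upper bounds in Theorem 1 hold.*

*Proof.* The model has the familiar potential [14]
$$\Phi(x)=\frac\beta2\Big(|Q|^2+\sum_i|x_i|^2\Big)-\langle\alpha,Q\rangle+\sum_ih_i(x_i),$$
which satisfies $f_i(x[y_i])-f_i(x)=\Phi(x)-\Phi(x[y_i])$. Hence $g\le N(\Phi-\min\Phi)$. If $\kappa\le1$, then $\Phi$ is convex, and the ellipsoid method [8] gives (i).

For membership in PLS, take a grid in $D$ such that rounding changes $\Phi$ by at most $\epsilon/(10N)$. Evaluate $\Phi$ on the grid to the same accuracy by a fixed procedure. At a grid point, compute for each firm a grid response within $\epsilon/(5N)$ of optimal, and move if this lowers the computed potential. At a local optimum, every summand of $g$ is at most $\epsilon/N$.

If $\kappa\le2$, then $\nabla\Phi$ is Lipschitz and can be approximated by difference quotients. Finding an approximate fixed point of $x\mapsto\mathrm{proj}_D(x-\nabla\Phi(x))$ is therefore in PPAD [17]. Since $\Phi$ is convex in each $x_i$, polynomially many bits of accuracy ensure $g(x)\le\epsilon$. $\square$

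## 3 Networks, Ladders and Clocks

### 3.1 From networks to cost functions

A *network* consists of $N\ge2$ units. Unit $i$ chooses sales $y_i$, possibly negative, in a polytope $Y_i\subset[-R,R]^d$, where $R\ge1$. It has a continuous piecewise polynomial cost $\psi_i$. The coordinates of $\Lambda=\sum_iy_i$ are the *loads* of the markets.

A point $y$ is *stationary* for a function $G$ on $Y$ if $G(y')\ge G(y)-o(|y'-y|)$ as $y'\to y$ in $Y$. A profile $(y_i)$ is *$\eta$-critical* if, for every $i$, there is $p_i$ with $|p_i-\Lambda|_\infty\le\eta$ such that $y_i$ is stationary for $\psi_i+\langle p_i,\cdot\rangle$ on $Y_i$. We call $\langle p_i,y_i\rangle$ the unit's *payments*.

Given a network, let firm $i$ choose $x_i\in[-5R,5R]^d$ to minimize the loss $\langle Q,x_i\rangle+h_i(x_i)$, where
$$h_i(x_i)=\min_{y\in Y_i}\{F_i(y)-\langle y,x_i\rangle\},\qquad F_i(y)=\frac{|y|^2}2+\frac{\psi_i(y)}{N+1}.\tag{2}$$

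This is a Nash–Cournot model in translated coordinates. Indeed, put $\hat x_i=x_i+5R\mathbf1$, $\beta=1$ and $\alpha=11RN\mathbf1$, and use the cost $h_i(x_i)+(6N-5)R\langle\mathbf1,\hat x_i\rangle$. The profit is then the negative of the loss, up to terms independent of $x_i$. Prices are positive. The costs are concave and increasing, and subtracting constants makes them vanish at zero. We keep the translated coordinates.

**Lemma 3.** *(a) If every $\psi_i(y)+|y|^2$ is convex, then the costs (2) have curvature at most $(N+1)/(N-1)$.*

*(b) Let $0<\eta\le1$ and $\zeta=\eta/(2N+1)$. Suppose that $g(x)\le\zeta^2/4$, or that $x$ is a local equilibrium point. Let $y_i$ attain the minimum in (2). Then*
$$|x_i|_\infty\le4R,\qquad|y_i-x_i-Q|_\infty\le\zeta,\tag{3}$$
*and $(y_i)$ is $\eta$-critical.*

*Proof.* (a) The function $F_i$ is strongly convex with modulus $(N-1)/(N+1)$. Its conjugate $-h_i$ therefore has a gradient with Lipschitz constant $(N+1)/(N-1)$.

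(b) Work in one coordinate and put $\delta_i=Q+x_i-y_i$. A firm can keep its technology, so changing $x_i$ by $t$ changes its loss by at most $\delta_it+t^2$. Under either hypothesis, $\delta_i>\zeta$ therefore implies $x_i\le-5R+\zeta$.

If $Q>2R$, this rules out $x_i\ge0$ for every $i$, which is absurd. By symmetry, $|Q|\le2R$. But then $x_i\le-5R+\zeta$ implies $\delta_i<0$. Thus $\delta_i\le\zeta$, and symmetrically $\delta_i\ge-\zeta$. This proves (3).

Finally, $y_i$ minimizes $\frac12|y-x_i|^2+\psi_i(y)/(N+1)$. It is therefore stationary with $p_i=(N+1)(y_i-x_i)$. Summing (3) gives $|\Lambda-(N+1)Q|_\infty\le N\zeta$, so $|p_i-\Lambda|_\infty\le\eta$. $\square$

By (3), the $y_i$ can be recovered to high accuracy from $x$ or from any sufficiently close point. It remains to construct networks whose critical points solve hard problems.

From now on, $m$ is the size of a circuit, and
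$$w_k=100^{-k},\qquad K=100^m,\qquad\sigma=K^{-50},\qquad\eta=\sigma^3.$$
All constants in $O(\cdot)$ are absolute. We pad circuits so that $m$ exceeds a sufficiently large absolute constant.

### 3.2 Ladders

A *stage* of index $k$ has a scalar position $y_k$ in an interval with two or three marked points, called *wells*. Both endpoints are wells, and consecutive wells are at distance between $w_k/2$ and $2w_k$. Between consecutive wells $b<b'$, put
$$U_k(y)=(y-b)(b'-y).$$
On the whole interval, $U_k$ is the maximum of these one or two parabolas. It is $2w_k$-Lipschitz.

A *ladder* is a set of stages with consecutive indices at most $m$. It is *at rest under the force $\pi$* if each $y_k$ is stationary for
$$U_k(y)+\theta_k\pi y+e_k(y),$$
where $\theta_k\in[\frac12,2]$ and $e_k$ is $(w_k/8)$-Lipschitz.

**Lemma 4.** *Suppose that a ladder is at rest under $\pi$.*

*(a) If $\pi\ge5w_k$, then $y_k$ is at its left endpoint. If $\pi\le-5w_k$, it is at its right endpoint.*

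*(b) If $b$ is a well and $0<|y_k-b|\le w_k/8$, then $\operatorname{sign}(y_k-b)\,\pi\le-w_k/16$.*

*(c) If wells $b_k$ satisfy $|\sum_k(y_k-b_k)|\le\delta\le K^{-2}$, then $|y_k-b_k|\le2^{k-1}\delta$ for all $k$.*

*Proof.* Part (a) follows from $\frac52w_k-\frac18w_k>2w_k$. In (b), the position is interior and $\operatorname{sign}(y_k-b)U_k'(y_k)\ge w_k/4$. Stationarity gives $\operatorname{sign}(y_k-b)\theta_k\pi\le-w_k/8$.

We prove (c) by induction. The bounds for the earlier stages give
$$\Big|\sum_{l\ge k}(y_l-b_l)\Big|\le2^{k-1}\delta\le w_k/100.$$
The later intervals have total length at most $4w_k/99$, so $|y_k-b_k|\le w_k/8$.

If $y_k>b_k$, then (b) gives $\pi\le-w_k/16\le-5w_{k+1}$. By (a), all later stages are at their right endpoints. Every term of the displayed sum is then nonnegative, and $y_k-b_k\le2^{k-1}\delta$. The case $y_k<b_k$ is symmetric. $\square$

### 3.3 Evaluating a circuit in one market

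Consider a Boolean circuit with inputs $1,\dots,n$ and further nodes $n+1,\dots,m$ in topological order. Each further node is a NAND gate or an output *terminal*. A terminal has one incoming wire and no outgoing wire. Let $W_k$ be the sum of $w_l$ over all wires $k\to l$. We may assume that every input has an outgoing wire. Note that $W_k\le w_{\max(k,n)}/49$.

A *block* for the circuit has its own *wire market*, used as follows.

- Input $k$ chooses $v_k\in[0,1]$ and sells $W_kv_k$.
- Gate $k$ is a stage that sells $y_k$. Its wells are $W_k$, $W_k-w_k$ and $-2w_k$, corresponding to zero, one and two true inputs.
- Terminal $k$ is a stage that sells $y_k$. Its wells are $0$ and $-w_k$, and its *value* is $-y_k/w_k$.

If $v$ is Boolean and all stages are at the correct wells, the load is zero, because the two ends of each wire cancel.

**Lemma 5.** *Consider an $\eta$-critical point and a number $a\in[K^{-37},1]$. Suppose that, for each $k>n$, the cost plus the payments outside the wire market depend on $y_k$ as $\sigma t_kU_k$ plus a function with Lipschitz constant at most $\sigma a/(100K)$, where $t_k/a\in[\frac12,2]$.*

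*(a) The wire payment of each input has slope at most $\sigma aw_n^2/500$ in absolute value, as a function of $v_k$.*

*(b) If $u\in\{0,1\}^n$ and $|v-u|_\infty\le\Delta\le K^{-3}$, then every terminal value is within $K^2(\Delta+\sigma)$ of the correct output at $u$. Moreover, $\sum_{k>n}U_k\le K(\Delta+\sigma)$.*

*Proof.* The stages are at rest under the force $\pi$ equal to the wire load divided by $\sigma a$. If $\pi\ge5w_{n+1}$, all stages are at their left endpoints. The load is then nonpositive, a contradiction. Similarly $\pi>-5w_{n+1}$. The load therefore has absolute value at most $\sigma aw_n/20$, which gives (a).

For the correct wells $b_k$ at $u$, it follows that $|\sum_{k>n}(y_k-b_k)|\le\Delta+\sigma$. Lemma 4(c) gives (b). $\square$

### 3.4 Clocks

A *clock market* lets many units share one variable. It has $J\le2m$ *readers* and one *controller*.

- Reader $j$ chooses and sells $\tau_j\in[0,2]$. Its cost is $\tau_j^2/2+\sigma C_j$, where $C_j$ is concave and $O(1)$-Lipschitz in $\tau_j$.
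- The controller chooses $a\in[r,r']\subset[K^{-37},1]$ and sells $-(J+1)a$. Its cost is $-(J+1)a^2/2+\sigma\Gamma$, where $\Gamma$ is continuously differentiable.

The functions $C_j$ and $\Gamma$ may also depend on their owners' other variables.

**Lemma 6.** *At an $\eta$-critical point, $\tau_j=a+O(\sigma)$ and the derivatives $C_j'=\partial C_j/\partial\tau_j$ exist. There is a number*
$$A=\frac{\partial\Gamma}{\partial a}+\sum_jC_j'+O(\sigma)$$
*such that $a=r$ if $A>0$, and $a=r'$ if $A<0$.*

*Proof.* Let $q=(J+1)a-\sum_j\tau_j$ be the negative of the load, and let $\bar q$ be its projection on $[0,2]$. Stationarity gives $\tau_j=\bar q+O(\sigma)$. Hence $(q-a)+J(\bar q-a)=O(J\sigma)$. The two terms have the same sign, so $\bar q=a+O(\sigma)$. In particular, every $\tau_j$ is interior.

A concave kink cannot be an interior stationary point. Thus $C_j'$ exists and $\tau_j=q-\sigma C_j'+O(\eta)$. Summing gives
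$$(J+1)(q-a)=\sigma\sum_jC_j'+O(J\eta).$$
The derivative in $a$ of the controller's cost plus payments is $\sigma\,\partial\Gamma/\partial a+(J+1)(q-a)+O(J\eta)$. We take this to be $\sigma A$. $\square$

## 4 Hardness for Curvature Greater than One

We reduce from the following problem. We are given circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^n-1\}$. There is an *arc* $u\to u'$ when
$$S(u)=u',\qquad P(u')=u,\qquad V(u')=V(u)+1.$$
The node $0$ satisfies $V(0)=0$ and $P(0)=0$, and has an outgoing arc. A *solution* is a node other than $0$ with exactly one incident arc. This is a normalized form of End-of-Metered-Line [11], which is CLS-complete by [4, 6, 7].

The construction uses a time variable $s$, which a small cost pushes backward. Two blocks hold the nodes with even and odd $V$. Along the arcs they hand over to each other and form a valley that pushes $s$ forward. Elsewhere they are almost switched off.

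### 4.1 The construction

Write $[u]=\sum_{k\le n}w_ku_k$. Distinct nodes have codes at distance at least $50/K$.

For $c\in\{0,1\}$, put $c'=1-c$. Call $u$ *valid for $c$* if it has an incident arc and $V(u)\equiv c\pmod2$. Block $c$ computes $P(u)$, $S(u)$ and $V^c(u)$, where $V^c(u)=V(u)$ if $u$ is valid for $c$, and $V^c(u)=2^n+1$ otherwise.

Each block has a wire market, a clock market and four *export markets*. In the first export market, input $k$ sells $y_k=w_kv_k$. We regard it as a stage with wells $0$ and $w_k$. In the other three, the terminals sell their values multiplied by the appropriate weights $w_j$ or $2^j$. A correctly evaluated block thus exports
$$[u],\qquad[P(u)],\qquad[S(u)],\qquad V^c(u).\tag{4}$$
Each of the block's $m$ stages is a separate unit. It reads the block's clock and has cost $\tau_k^2/2+\sigma\tau_kU_k(y_k)$.

One *central unit* controls both clocks through variables $a_0,a_1\in[r,1]$. It also chooses
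$$X_c,P_c,S_c\in[-1,1],\qquad V_c\in[-1,2^{n+2}],\qquad s\in[0,2^n].$$
It sells $-X_c,-P_c,-S_c,-V_c$ in the four export markets of block $c$. It sells $s$ in a thirteenth market, which no other unit uses.

Let $H(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put
$$\chi(t)=1-H(3|t|-1),\qquad B(t)=\max(0,1-t^2)^2.$$
Then $\chi=1$ on $[-\frac13,\frac13]$, and $\chi=0$ outside $(-\frac23,\frac23)$. Also,
$$\chi(t)+\chi(t-1)=1\quad(0\le t\le1),\qquad|\chi'|=O\big(\sqrt{\min(\chi,1-\chi)}\big),$$
$$4|t|B(t)\le|B'(t)|\le4\sqrt{B(t)}.$$

Set $\rho=K^{-10}$, $\mu=K^{-36}$ and $r=K^{-37}$. Define
$$\gamma_c=P_c+(S_c-P_c)H(4(s-V_c)),\qquad T_c=\chi(s-V_c)\,B\big(K(X_{c'}-\gamma_c)\big),$$
$$\Gamma=\rho s+\mu(X_0+X_1)+\sum_{c=0}^1a_c\big(\mu-2\rho(s+1)T_c\big).$$
Here $\gamma_c$ is the position to which block $c$ guides the other block. The central unit has cost
$$\sigma\Gamma-\tfrac12s^2-\tfrac12(m+1)(a_0^2+a_1^2).$$

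For every unit, $\psi_i+|\cdot|^2$ is convex. For a stage, this holds because $\tau_k\ge0$, so its cost is a maximum of functions with Hessians at least $-O(\sigma)I$. For the central unit, $\nabla\Gamma$ is $O(1)$-Lipschitz, and the remaining quadratic has Hessian at least $-I$ in the sales coordinates.

Given $\kappa>1$, we add idle units with $Y_i=\{0\}$ until $(N+1)/(N-1)\le\kappa$. Lemma 3, with $R=K$, gives a model of curvature at most $\kappa$. It has polynomial size, and each cost has the form (1) with a bounded number of parameters. Hence the following proposition proves the lower bound in Theorem 1(ii).

### 4.2 Analysis of the critical points

**Proposition 7.** *At an $\eta$-critical point, let $u_c$ be obtained by rounding the inputs of block $c$. Then $u_0$ or $u_1$ is a solution.*

*Proof.* Suppose that neither is a solution. Let $\Delta_c$ be the maximum rounding error in block $c$, and let $E_c$ be the sum of its $U_k$.

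**Step 1: the stationarity conditions.** Apart from the derivative in $a_c$, every first partial derivative of $2\rho a_c(s+1)T_c$ is
$$O\big(\rho K^2a_c\sqrt{T_c}\big).\tag{5}$$

Let $Z$ be one of $X_c,P_c,S_c,V_c$. At an endpoint of its interval, the load of its market would have absolute value at least $\frac12$ and would push $Z$ inward. So $Z$ is interior, and the load equals $\sigma\,\partial\Gamma/\partial Z+O(\eta)$. In particular, $Z$ differs from the block's export by $O(\sigma)$.

By (5), the export payment of a terminal has slope $O(\sigma a_cK^{-6})$. By Lemma 6, $\tau_k=a_c+O(\sigma)$. Thus Lemma 5 applies with $a=a_c$. Part (a) shows that the inputs of block $c$ form a ladder at rest under
$$\pi_c=\frac1{a_c}\frac{\partial\Gamma}{\partial X_c}.$$
Part (b) shows that, if $\Delta_c\le K^{-3}$, then
$$E_c=O(K(\Delta_c+\sigma)),\qquad X_c,P_c,S_c,V_c\text{ are within }O(K^3(\Delta_c+\sigma))\text{ of (4) at }u_c.\tag{6}$$

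The number given by Lemma 6 for clock $c$ is
$$A_c=E_c+\mu-2\rho(s+1)T_c+O(\sigma).\tag{7}$$
Finally, the derivative in $s$ of the central cost plus payments is $\sigma\,\partial\Gamma/\partial s+O(\eta)$.

**Step 2: awake and heavy blocks.** Call $c$ *awake* if $a_c>r$. Then $A_c\le0$, so $T_c>0$ and $E_c\le2\rho K$. Since $U_k=w_k^2v_k(1-v_k)$ for an input, we have $\Delta_c\le K^2E_c\le2K^{-7}$. By (6), the export errors are $O(K^{-4})$. Since $T_c>0$ and $s\le2^n$, it follows that
$$u_c\text{ is valid for }c,\qquad|s-V(u_c)|<0.7.\tag{8}$$

Call $c$ *heavy* if $a_cT_c\ge K^{-6}$. A heavy block is awake, and (5) gives $|\pi_c|=O(K^{-2})<w_n/16$. Lemma 4(b) then forces $\Delta_c=0$. Thus its export errors are $O(K^3\sigma)$. Moreover, $A_c<0$ by (6) and (7), so $a_c=1$.

**Step 3: a heavy block centres the other block.** Let $c$ be heavy and put $\xi=X_{c'}-\gamma_c$. We claim that
$$|\xi|\le2K^{-20}.\tag{9}$$
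Otherwise, the lower bound on $|B'|$ gives
$$\operatorname{sign}(\xi)\frac{\partial\Gamma}{\partial X_{c'}}\ge\rho K^{-6}|\xi|-\mu>\mu.\tag{10}$$

Suppose first that $c'$ is not awake. Then $\operatorname{sign}(\xi)\pi_{c'}>K$. By Lemma 4(a), its inputs are all $0$ if $\xi>0$, and all $1$ if $\xi<0$. But $\gamma_c$ lies within $O(K^3\sigma)$ of the interval between the smallest and largest codes. Hence $|\xi|=O(K^3\sigma)$, a contradiction.

Suppose next that $c'$ is awake. By (8) and parity, $|s-V(u_c)|>0.3$. So $\gamma_c$ equals $P_c$ or $S_c$, and is within $O(K^3\sigma)$ of a code. As $T_c>0$, we have $|\xi|<1/K$, and this code must be $[u_{c'}]$. Some input of $c'$ therefore deviates from its nearest well in the direction of $\xi$. Lemma 4(b) gives $\operatorname{sign}(\xi)\pi_{c'}<0$, contrary to (10). This proves (9).

**Step 4: no block is heavy.** Write $\chi_c=\chi(s-V_c)$ and $\chi_c'=\chi'(s-V_c)$. Use (9) for the heavy blocks and (5) for the others. This gives
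$$\frac1\rho\frac{\partial\Gamma}{\partial s}=1-2\sum_{c\text{ heavy}}\big(\chi_c+(s+1)\chi_c'\big)+O(1/K).\tag{11}$$
We show that the sum is $1+O(1/K)$ whenever some block is heavy. Then $\partial\Gamma/\partial s<-\rho/2$, which contradicts stationarity because $s<2^n$ by (8).

If both blocks are heavy, then $V(u_0)$ and $V(u_1)$ are consecutive integers with $s$ between them. The claim follows from $\chi(t)+\chi(t-1)=1$ and its derivative.

Suppose that only $c$ is heavy. If $\chi_c\ge1-2K^{-6}$, then $\chi_c'=O(K^{-3})$, and the claim follows again. It remains to exclude $\chi_c<1-2K^{-6}$.

In that case $\frac13<|s-V_c|<\frac23$. Put $u'=S(u_c)$ if $s>V_c$, and $u'=P(u_c)$ otherwise. In the second case $u_c\ne0$, since $s\ge0$. As $u_c$ is valid and is not a solution, an arc joins it to $u'$. Hence $u'$ is valid for $c'$, and $\gamma_c=[u']+O(K^3\sigma)$.

By (9) and Lemma 4(c), we have $u_{c'}=u'$ and $\Delta_{c'}\le K^{-18}$. Now (6) gives
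$$E_{c'}=O(K^{-17}),\qquad\chi_{c'}=1-\chi_c+O(K^{-15}),\qquad\gamma_{c'}=[u_c]+O(K^{-15}).$$
Thus $T_{c'}\ge K^{-6}$, and $A_{c'}\le O(K^{-17})-2K^{-16}<0$. So $a_{c'}=1$ and $c'$ is heavy, a contradiction.

**Step 5: time zero.** Since no block is heavy, (11) forces $s=0$. By (8), block $1$ is not awake. Hence (5) gives $\partial\Gamma/\partial X_0\ge\mu/2$.

All inputs of block $0$ are then exactly zero. If the block is not awake, this follows from Lemma 4(a). If it is awake, (8) gives $V(u_0)=0$. Thus $u_0$ has no incoming arc, and since it is valid and not a solution, $u_0=0$. As $\pi_0>0$, Lemma 4(b) excludes positive deviations.

By (6), $E_0$, $V_0$ and $\gamma_0$ are $O(K^3\sigma)$. Since $X_1\ge-O(\sigma)$, we obtain $\partial\Gamma/\partial X_1\ge\mu/2$. By Lemma 4(a), all inputs of block $1$ are zero too. Therefore $T_0\ge\frac12$, and (7) gives $a_0=1$. Block $0$ is heavy, contrary to Step 4. $\square$

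**Remark 1.** For $\kappa\le2$, each profit is concave in the firm's own sales, so stationary points, local equilibrium points and global equilibrium points coincide. For $\kappa<2$ the concavity is strict, so every mixed equilibrium is pure. Passing to any of these notions therefore does not avoid the lower bound.

## 5 Hardness for Curvature Greater than Two

We now use the standard PLS-complete problem [12]. Given circuits $S:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^n-1\}$, find $u$ with $V(S(u))\ge V(u)$. We first allow costs with kinks and then smooth them.

### 5.1 A network with three markets

In this section, set $\rho=K^{-4}$, $\mu=K^{-6}$ and $r=\mu/10$. Take two blocks computing $(S,V)$, each with its own wire market. The third market is a common clock, with $a\in[r,1-r]$ and $\Gamma=0$.

The *weights* of the blocks are $a_1=a$ and $a_0=1-a$. For a reader with variable $\tau$, write $t_1=\tau$ and $t_0=1-\tau$. Put
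$$\lambda(t)=\min\{(\mu+t)/4,\ \mu(1-t)\}.$$
This concave function has its kink at $t^*=3\mu/(1+4\mu)>2\mu$.

The readers, and their functions $C$ from Section 3.4, are as follows.

- A gate of block $c$ has $C=t_cU_k$.
- The terminal for the bit of weight $2^{j-1}$ in $V$, with value $z_j$, has $C=t_c(U_k+\rho2^jz_j)$. For one such terminal of block $1$, we add $t_1\rho$. Write $G_c=c+\sum_j2^jz_j$ for block $c$.
- Input $j$ of block $c$, with value $v$, forms one unit with the terminal for $S_j$ in block $c'=1-c$, with value $z$. This unit has
$$C=t_c\min(v,1-v)+\lambda(t_c)|v-z|+t_{c'}U_k.$$

In each case the unit's variables are determined linearly by its sales.

**Proposition 8.** *At an $\eta$-critical point, rounding the inputs of one of the blocks gives a solution.*

*Proof.* By Lemma 6, every reader has $t_c=a_c+O(\sigma)$. Since $0<\lambda(t_c)\le\mu t_{c'}$, the additional terms at the terminals satisfy the hypothesis of Lemma 5. In particular, the wire payment of an input has slope at most $\sigma t_c/100$.

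Stationarity in $v$ now gives three rules.

1. If $t_c>t^*$, then $v$ is Boolean. Indeed $\lambda(t_c)<t_c/2$, so moving a fractional $v$ toward a nearest endpoint is a descent.
2. If $t_c\le\mu/7$, then $v=z$. Indeed $\lambda(t_c)\ge2t_c$, so moving toward $z$ is a descent.
3. If $b\in\{0,1\}$, then $|z-b|<|v-b|\le\frac12$ is impossible. Indeed, moving toward $b$ would reduce both of the first two terms of $C$.

Choose $c$ with $a_c\le\frac12$. By rule 1, the inputs of $c'$ form a Boolean vector $u$. By Lemma 5, its terminal values are correct up to $K^2\sigma$.

Let $E_c$ be the sum of the terms $U_k$ and $\min(v,1-v)$ in block $c$. Then $E_{c'}\le K\sigma$. Apply Lemma 6, orienting the clock in the direction of increasing $a_c$. The inputs of $c'$ contribute $O(n\mu)$, so
$$A=E_c+\rho(G_c-G_{c'})+\sum_{\text{inputs of }c}\lambda'(t_c)|v-z|+O(n\mu).\tag{12}$$
A summand at the kink of $\lambda$ is zero, because Lemma 6 then forces $v=z$.

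We have $A\ge0$, since $a_c\ne1-r$. If $A>0$, then $a_c=r$, and rule 2 gives $v=z$ for every input of $c$.

Suppose that some input $j$ of $c$ has $t_c\le t^*$ and $|v-S_j(u)|>\frac12$. Its summand in (12) is at least $\frac19$, whereas all negative terms total $O(\rho K)$. Hence $A>0$ and $v=z$, a contradiction.

By rules 1 and 3, the inputs of $c$ are therefore within $K^2\sigma$ of a Boolean vector $u'$. Lemma 5 now turns (12) into
$$A/\rho=2V(u')-2V(u)+c-c'+O(1/K).$$
The integer on the right is odd. Since $A\ge0$, it is at least $1$. Consequently $V(u')\ge V(u)$ and $A>0$. The latter gives $u'=S(u)$, so $u$ is a solution. $\square$

Together with Lemma 3, this proves PLS-hardness when no curvature bound is imposed.

### 5.2 Smoothing by a convex envelope

Fix $\kappa>2$. In (2), replace each $F=F_i$ by
$$\tilde F=\operatorname{co}\Big(F-\frac{|\cdot|^2}{2\kappa}\Big)+\frac{|\cdot|^2}{2\kappa},$$
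where co denotes the convex envelope on $Y_i$. Since $\tilde F$ is strongly convex with modulus $1/\kappa$, the resulting cost $\tilde h$ has curvature at most $\kappa$.

By Carathéodory's theorem,
$$\tilde h(x)=\min\Big\{\sum_{j=1}^4\nu_jF(y^j)-\frac{\Omega}{2\kappa}-\langle\bar y,x\rangle\Big\}.\tag{13}$$
Here $\nu$ is a probability vector, $y^j\in Y_i$, $\bar y=\sum_j\nu_jy^j$, and $\Omega=\sum_j\nu_j|y^j-\bar y|^2$. Thus $\tilde h$ has the form (1) with a bounded number of parameters, and $\tilde h\le h$. The next lemma completes the proof of Theorem 1.

**Lemma 9.** *Let $\tilde g$ be the gap function of the smoothed model. If $\tilde g\le\zeta^2/4$ at a point, then $g\le\frac\kappa{\kappa-2}\tilde g$ there. Every local equilibrium point of the smoothed model is also one of the original model.*

*Proof.* Fix a firm with sales $x$, and let $q$ be the total sales of its rivals. Let $\ell$ and $\tilde\ell$ be its original and smoothed losses. Take a minimizer in (13), and put $e=\frac14-\frac1{2\kappa}>0$.

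The proof of (3) uses only that the cost is a minimum of affine functions with slopes in $[-R,R]^d$. So $|x|_\infty\le4R$ under either hypothesis, and the points $x^j=x+(y^j-\bar y)/2$ are feasible. Using technology $y^j$ at $x^j$ and expanding the squares gives
$$\tilde\ell(x)\ge\sum_j\nu_j\ell(x^j)+e\Omega\ge\min\tilde\ell+e\Omega.$$
Also $h(x)\le\tilde h(x)+\Omega/(2\kappa)$. Therefore
$$\ell(x)-\min\ell\le\Big(1+\frac1{2\kappa e}\Big)\big(\tilde\ell(x)-\min\tilde\ell\big).$$
The factor equals $\kappa/(\kappa-2)$. Summing over the firms proves the first statement.

For the second, write the smoothed loss as
$$|x-\bar y/2|^2+\langle q,x\rangle+\sum_j\nu_j\Big(F(y^j)-\frac{|y^j|^2}{2\kappa}\Big)-e|\bar y|^2.$$
If $\Omega>0$, shift weight between two distinct points $y^j$ of positive weight, and move $x$ so that $x-\bar y/2$ stays fixed. The expression is strictly concave along this two-sided move. This is impossible at a local minimizer of $\tilde\ell$.

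So $\Omega=0$ and $\ell(x)=\tilde\ell(x)$. Since $\ell\ge\tilde\ell$, the point $x$ is a local minimizer of $\ell$. $\square$

## 6 Conclusion

For every fixed number of markets from thirteen on, the complexity of the linear Nash–Cournot model with concave costs has two thresholds. The first, $\kappa=1$, is where the potential can cease to be convex. The second, $\kappa=2$, is the existence condition of Muu and Quy [16], beyond which a firm's own profit can cease to be concave.

This also bears on their question about descent methods. In these multimarket models, no choice of gap function yields a polynomial-time method for any $\kappa>1$, even for local equilibrium points, unless all of CLS is solvable in polynomial time. The obstruction concerns high accuracy, since best responses reach an $\epsilon$-equilibrium point within $N(\max\Phi-\min\Phi)/\epsilon$ steps.

Our lower bounds do not cover one or two markets, and so do not apply to the single-market model of [16] itself. We have not tried to minimize the number thirteen. It would be interesting to determine the least number of markets needed for each lower bound.
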